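\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[authoryear]{natbib}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\DeclareMathOperator{\BL}{BL}
\DeclareMathOperator{\Out}{Out}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\DP}{DP}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\,\mathrm{d}}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{result}{Result}[section]
\newtheorem{lemma}{Lemma}

\title{The Conjugate Dirichlet Process Gaussian Mixture Is Inconsistent For Distribution Estimation Under Wasserstein Distance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study Dirichlet process mixtures of Gaussians, with one covariance matrix per component, as estimators of an arbitrary Borel probability measure on $[0,1]^d$. We show that for every $d\ge2$ the standard normal-inverse-Wishart model is \textit{inconsistent} in the weak topology, and hence under every Wasserstein distance $W_v$. This happens whenever some part of the truth, however small, has a density on a line, a plane or another proper affine subspace. When the truth has a bounded density on a subspace of codimension $q$, we identify the limit. The posterior settles on finite Gaussian mixtures that maximize a likelihood in which the weights are raised to the power $1+q/2$. For uniform data on a segment, it converges to a single Gaussian. Consistency does hold when the support has dimension below $2/(d+1)$, and this threshold is sharp. The failure extends beyond singular distributions: over densities bounded above and below, the worst case error does not tend to zero, and no prior with i.i.d coordinate scales attains a polynomial rate. Spherical components restore consistency. Up to logarithms, their worst case rate is $n^{-1/\max(d+2,2v)}$ with the conjugate base measure and is minimax with log-normal scales.
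\end{abstract}

\section{Introduction}\label{sec:intro}

For $1\le v<\infty$, the Wasserstein distance between probability measures $P$ and $Q$ on $\R^d$ is
\begin{equation}
W_v(P,Q):=\left(\inf_{\gamma}\int|x-y|^v\dd\gamma(x,y)\right)^{1/v},
\end{equation}
where $\gamma$ ranges over the couplings of $P$ and $Q$. It remains informative when $P$ and $Q$ are mutually singular. This makes it a natural loss for asking whether a procedure recovers the law $P_0$ of i.i.d observations $Y_1,\dots,Y_n$ when nothing is assumed about that law.

\cite{jacobs2023} put this question to a Bayesian procedure. Using conjugacy, they show that the posterior of a Dirichlet histogram contracts around every Borel probability measure on $[0,1]^d$ at the minimax rate $n^{-1/\max(d,2v)}$, up to logarithms. Their number of bins is a prescribed function of $n$, and they close by proposing to let the prior choose the resolution.

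In applied work, the usual conjugate model that chooses its own resolution is the Dirichlet process mixture of Gaussians in which each component has its own mean and covariance, drawn from a normal-inverse-Wishart distribution. Models of this kind go back to \cite{lo1984}, \cite{escobar1995} and \cite{muller1996}. The prior charges every weak neighborhood of every distribution, and its components can become arbitrarily thin in any direction. It therefore looks well suited to data with low dimensional structure.

In this paper we show that, for every $d\ge2$ and every value of the hyperparameters, this model need not recover the distribution at all. A binary coordinate, a zero-inflated coordinate or an exact linear relation among otherwise continuous variables is enough. We determine the limit of the posterior on a subspace, and we find the dimension of the support at which inconsistency first becomes possible. We then show that the same effect rules out uniform consistency over bounded densities, and that changing the prior on the coordinate scales cannot produce a polynomial rate. Finally, we show that spherical components with suitable scales are minimax up to logarithms.

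The mechanism is simple. Suppose a cluster of $m$ observations lies in a subspace of codimension $q$. Its posterior variance across the subspace comes entirely from the prior and is of order $1/m$. Its predictive density on the subspace therefore carries a factor $m^{q/2}$. A further observation joins the cluster with weight $m^{1+q/2}$, where the Dirichlet process intends the weight $m$. Halving a cluster then costs a fixed amount of log likelihood \textit{per observation}, and no sample size makes up for it.

Section \ref{sec:prior} reviews earlier work and Section \ref{sec:notation} fixes notation. Section \ref{sec:theory} defines the models, states the theorems and discusses them. Section \ref{sec:appl} gives examples and Section \ref{sec:conclusion} concludes. All proofs are in the Appendix.

\subsection{Prior work}\label{sec:prior}

The Dirichlet process itself is weakly consistent at every distribution \citep[Chapter~4]{ghosal2017}. For its Gaussian mixtures, consistency is derived from the Kullback--Leibler condition of \cite{schwartz1965}, as in \cite{ghosal1999} and \cite{tokdar2006}. \cite{shen2013} obtain adaptive Hellinger rates when all components share one covariance matrix, and \cite{canale2017} obtain consistency and rates when each has its own. The positive result closest to our setting is that of \cite{berenfeld2024}, who use location-scale mixtures to estimate a density on a thin tube around a manifold. All of these results assume a Lebesgue density with some regularity. They do not cover singular distributions, and they are not uniform over bounded densities.

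The minimax rates under $W_v$ are given by \cite{singh2018}. Besides \cite{jacobs2023}, posterior contraction around the data distribution under $W_v$ is studied by \cite{chae2021} on the real line and by \cite{camerlenghi2022} for priors on discrete measures. A separate literature uses $W_v$ to study the mixing measure when the truth is itself a mixture \citep{nguyen2013,ascolani2026}.

Several other failures of Dirichlet priors are known. \cite{diaconis1986} prove inconsistency for a location parameter with Dirichlet distributed errors. \cite{miller2014} prove inconsistency for the number of components. \cite{chandra2023} show that the clustering degenerates when $n$ is fixed and $d\to\infty$. To our knowledge, the standard Gaussian mixture was not known to be inconsistent for the data distribution itself.

Two earlier ideas are related to our description of the limit. \cite{rajkowski2019} describes the maximum a posteriori partition by a population variational problem, for components with a fixed covariance. \cite{lu2018} raise cluster sizes to a power on purpose, in order to suppress small clusters. Here such a power appears unintentionally and is determined by the geometry of the data. Our proofs also use the EM inequality \citep{dempster1977}, the testing argument of \cite{schwartz1965}, the stick-breaking sieve of \cite{shen2013}, and discretization of Gaussian mixtures by moment matching \citep{ghosal2001}.

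\section{Notation and definitions}\label{sec:notation}

Let $\mathcal P_d$ be the set of Borel probability measures on $[0,1]^d$, and let $\hat P_n$ be the empirical measure. The bounded Lipschitz distance $\BL(P,Q)$ is the supremum of $|\int f\dd(P-Q)|$ over $1$-Lipschitz $f$ with $|f|\le1$. It metrizes weak convergence. We measure the mass that $P$ places away from the cube by
\[
\Out(P):=\int\min\{1,\mathrm{dist}(y,[0,1]^d)\}\dd P(y).
\]
For every $P_0\in\mathcal P_d$ and $v\ge1$,
\begin{equation}\label{eq:out}
\Out(P)\le\BL(P,P_0)\le W_1(P,P_0)\le W_v(P,P_0).
\end{equation}

A \textit{flat} is an affine subspace $L\subset\R^d$ of dimension $k$ with $1\le k\le d-1$. We write $\lambda_L$ for Lebesgue measure on $L$, and set
\[
q:=d-k,\qquad\beta:=1+q/2.
\]
For $\theta=(\mu,\Sigma)$, $N_\theta$ is the Gaussian law with mean $\mu$ and covariance $\Sigma$, and $\phi_\theta$ is its density. The order $\preceq$ is the positive semidefinite order. We put $[n]:=\{1,\dots,n\}$, $\ell:=\log n$ and $(a)_m:=a(a+1)\cdots(a+m-1)$. The letters $C,c$ denote positive constants that do not depend on $n$ and may change from line to line. Throughout, $n$ is large.

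\section{d-dimensional Dirichlet process mixtures}\label{sec:theory}

\subsection{Setup}

Let $Y_1,Y_2,\dots\overset{iid}{\sim}P_0\in\mathcal P_d$. Given a concentration $a>0$ and a base probability measure $H$, the model is
\begin{equation}
G\sim\DP(aH),\qquad\theta_i\mid G\overset{iid}{\sim}G,\qquad Y_i\mid\theta_i\sim N_{\theta_i}.
\end{equation}
The object of inference is $P=P_G:=\int N_\theta\dd G(\theta)$, with density $p_G$. The posterior $\Pi_n$ is given by Bayes' formula with likelihood $\prod_ip_G(Y_i)$. We consider three kinds of base measure.

\begin{assumption}[Conjugate model]\label{as:niw}
Under $H$, $\Sigma$ is inverse-Wishart with $\nu>d-1$ degrees of freedom and positive definite scale matrix $\Psi$, and $\mu\mid\Sigma\sim N(\mu_0,\Sigma/\kappa)$ with $\kappa>0$.
\end{assumption}

The second kind follows the separation strategy of \cite{barnard2000}. It includes diagonal covariances.

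\begin{assumption}[Separate scales]\label{as:sep}
Under $H$, $\Sigma=D\Gamma D$ with $D=\diag(\sigma_1,\dots,\sigma_d)$. The scales are i.i.d from an arbitrary law $\rho$ on $(0,\infty)$, $\Gamma$ is a nonsingular correlation matrix with an arbitrary law, and $\mu$ is a nondegenerate Gaussian vector. The variables $D,\Gamma,\mu$ are independent.
\end{assumption}

\begin{assumption}[Spherical components, exponent $r\ge0$]\label{as:sph}
Under $H$, $\Sigma=\sigma^2I$, and $(\mu,\sigma)$ has a positive continuous density which is at least $\exp\{-C\sigma^{-r}\log^2(e/\sigma)\}$ for $\mu\in[0,1]^d$ and $\sigma\le1$. Some positive moment of $|\mu|+\sigma$, and all negative moments of $\sigma$, are finite.
\end{assumption}

The normal-inverse-gamma measure, $\sigma^{-2}\sim\mathrm{Gamma}(\nu/2,\psi/2)$ and $\mu\mid\sigma\sim N(\mu_0,\sigma^2I/\kappa)$, satisfies Assumption \ref{as:sph} with $r=2$. For $d=1$ it is the measure of Assumption \ref{as:niw}. A Gaussian $\mu$ with an independent log-normal $\sigma$ satisfies Assumption \ref{as:sph} with $r=0$.

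\subsection{Analysis}

Our first theorem places no condition on the part of $P_0$ that lies off the flat.

\begin{theorem}[Inconsistency]\label{thm:incons}
Let $d\ge2$ and let Assumption \ref{as:niw} hold. Suppose that $P_0\in\mathcal P_d$ and $\lambda_L$ are not mutually singular, for some flat $L$. Then there are $\epsilon,c>0$ such that, almost surely, for all large $n$,
\begin{equation}\label{eq:incons}
\Pi_n\big(P:\Out(P)\le\epsilon\big)\le e^{-cn}.
\end{equation}
In particular, the posterior is inconsistent at $P_0$ in the weak topology and under every $W_v$.
\end{theorem}

The second theorem says where the posterior goes instead. Let $\vartheta$ consist of a mean in $L$ and a nonsingular covariance along $L$, and let $\varphi_\vartheta$ be the corresponding Gaussian density with respect to $\lambda_L$. For a list $g=(\pi_j,\vartheta_j)_j$ of weights and parameters, define
\begin{equation}\label{eq:J}
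u_g:=\sum_j\pi_j^{\beta}\varphi_{\vartheta_j},\qquad J(g):=\int\log u_g\dd P_0,\qquad Q_g:=\sum_j\pi_j\varphi_{\vartheta_j}\lambda_L.
\end{equation}

\begin{theorem}[The limit]\label{thm:limit}
Let $d\ge2$, let Assumption \ref{as:niw} hold, and let $P_0\in\mathcal P_d$ have a bounded density with respect to $\lambda_L$ for a flat $L$.
\begin{enumerate}
\item[(i)] $J$ attains its supremum over finite lists with positive weights summing to one. The lengths of the maximizing lists are bounded.
\item[(ii)] Let $\mathcal M:=\{Q_g:g\text{ is a maximizer}\}$. For every $\epsilon>0$, almost surely,
\[
\Pi_n\big(P:\BL(P,\mathcal M)>\epsilon\big)\to0.
\]
\item[(iii)] If $P_0$ is uniform on a segment, then the only element of $\mathcal M$ is the Gaussian law with the mean and covariance of $P_0$.
\end{enumerate}
\end{theorem}

The third theorem locates the boundary between consistency and inconsistency.

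\begin{theorem}[Critical dimension]\label{thm:dim}
Let $d\ge2$, let Assumption \ref{as:niw} hold, and let $P_0\in\mathcal P_d$.
\begin{enumerate}
\item[(i)] If the support of $P_0$ has upper box dimension less than $2/(d+1)$, then for every $\epsilon>0$, $\Pi_n(P:\BL(P,P_0)>\epsilon)\to0$ almost surely.
\item[(ii)] Suppose $P_0$ is carried by a line and gives mass at most $Ct^\alpha$ to every interval of length $t$, where $2/(d+1)<\alpha\le1$. Then the conclusion of Theorem \ref{thm:incons} holds.
\end{enumerate}
\end{theorem}

We next turn to absolutely continuous distributions and to other priors. Let $\mathcal D_b\subset\mathcal P_d$ consist of the laws whose Lebesgue density lies between $1/b$ and $b$ on the cube. Call $\rho$ \textit{resolving} if, for some $r>0$, $\rho(0,t]\ge\exp(-t^{-r})$ along a sequence $t\downarrow0$. Inverse gamma, gamma, log-normal and half-Cauchy laws are all resolving.

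\begin{theorem}[Bounded densities]\label{thm:bounded}
Let $d\ge2$.
\begin{enumerate}
\item[(i)] Under Assumption \ref{as:niw}, or under Assumption \ref{as:sep} with $\rho$ resolving, there are $b<\infty$ and $\epsilon>0$ such that
\[
\limsup_{n\to\infty}\sup_{P_0\in\mathcal D_b}\E_{P_0}\Pi_n\big(P:\BL(P,P_0)>\epsilon\big)=1.
\]
\item[(ii)] Under Assumption \ref{as:sep} with $\rho$ not resolving, let $P_0$ be uniform on $[0,1]^d$. Then $\E_{P_0}\Pi_n(P:W_1(P,P_0)\le n^{-\gamma})\to0$ for every $\gamma>0$.
\end{enumerate}
\end{theorem}

The last theorem shows that components may choose their own size, provided that their shape is fixed.

\begin{theorem}[Spherical components]\label{thm:sph}
Let $d\ge1$ and $v\ge1$, and let Assumption \ref{as:sph} hold.
\begin{enumerate}
\item[(i)] There is a constant $C$ such that
\[
\sup_{P_0\in\mathcal P_d}\E_{P_0}\Pi_n\Big(P:W_v(P,P_0)>n^{-1/\max(d+r,2v)}\log^Cn\Big)\to0.
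\]
\item[(ii)] For the normal-inverse-gamma measure there are $P_{0,n}\in\mathcal P_d$ such that, whenever $\epsilon_n=o(n^{-1/(d+2)})$, we have $\E_{P_{0,n}}\Pi_n(P:W_1(P,P_{0,n})\le\epsilon_n)\to0$.
\end{enumerate}
\end{theorem}

The proofs rest on four tools. The first is the partition representation of the posterior. For $B,S\subseteq[n]$ put
\[
M(B):=\int\prod_{i\in B}\phi_\theta(Y_i)\dd H(\theta),\quad w(B):=a(|B|-1)!\,M(B),\quad Z(S):=\sum_{\mathcal B}\prod_{B\in\mathcal B}w(B).
\]
Here $\mathcal B$ ranges over the partitions of $S$ into nonempty blocks, and $M(\emptyset)=Z(\emptyset)=1$. Clearly $Z([n])\ge Z(S)Z(S^c)$.

\begin{result}[\citealp{ferguson1973,lo1984}]\label{res:dp}
For nonnegative functions $k_i$ and $G\sim\DP(aH)$,
\begin{equation}\label{eq:moment}
(a)_{|S|}\,\E\prod_{i\in S}\int k_i\dd G=\sum_{\mathcal B}\prod_{B\in\mathcal B}a(|B|-1)!\int\prod_{i\in B}k_i\dd H.
\end{equation}
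Under the posterior, the partition of $[n]$ induced by ties among the $\theta_i$ equals $\mathcal B$ with probability $\prod_{B\in\mathcal B}w(B)/Z([n])$. Given the partition, the block parameters are independent, with laws $H_B\propto\prod_{i\in B}\phi_\theta(Y_i)H(\mathrm d\theta)$. Given $\theta_1,\dots,\theta_n$,
\begin{equation}\label{eq:G}
G\overset{d}{=}(1-V)\sum_{i=1}^n\omega_i\delta_{\theta_i}+V\tilde G,
\end{equation}
where $V\sim\mathrm{Beta}(a,n)$, $\omega\sim\mathrm{Dirichlet}(1,\dots,1)$ and $\tilde G\sim\DP(aH)$ are independent.
\end{result}

The second tool is conjugacy. For a block $B$ of size $m$, let $\bar Y_B$ and $S_B$ be its empirical mean and covariance, the latter with divisor $m$. Let $p_B:=\int\phi_\theta\dd H_B$ be its predictive density, so that $M(B\cup\{i\})=M(B)p_B(Y_i)$ for $i\notin B$.

\begin{result}[Conjugate updating; see \citealp{gelman2013}, Section 3.6]\label{res:niw}
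Under Assumption \ref{as:niw}, $H_B$ is normal-inverse-Wishart with parameters $\nu+m$, $\kappa_m:=\kappa+m$, $\mu_B:=(\kappa\mu_0+m\bar Y_B)/\kappa_m$ and
\[
\Psi_B:=\Psi+mS_B+\frac{\kappa m}{\kappa_m}(\bar Y_B-\mu_0)(\bar Y_B-\mu_0)^\top.
\]
Adding a point $y$ to $B$ adds $\frac{\kappa_m}{\kappa_m+1}(y-\mu_B)(y-\mu_B)^\top$ to $\Psi_B$. With $\Gamma_d$ the multivariate gamma function,
\begin{equation}\label{eq:M}
M(B)=\pi^{-md/2}\Big(\frac{\kappa}{\kappa_m}\Big)^{d/2}\frac{\Gamma_d((\nu+m)/2)}{\Gamma_d(\nu/2)}\frac{(\det\Psi)^{\nu/2}}{(\det\Psi_B)^{(\nu+m)/2}}.
\end{equation}
\end{result}

The third tool makes the mechanism of Section \ref{sec:intro} precise. It is proved in Appendix \ref{app:block}.

\begin{result}\label{res:block}
Under Assumption \ref{as:niw}, uniformly over data in $[0,1]^d$ and blocks of size $m\ge1$,
\begin{equation}\label{eq:w}
\log w(B)=m\Big\{\Big(1+\frac d2\Big)\log m-\frac12\log\det(2\pi e\Psi_B)-1\Big\}+O(\log(m+1)),
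\end{equation}
and $M(B)\le(Cm^{d/2})^m$. For every flat $L$ and every block of size $m\ge0$,
\begin{equation}\label{eq:pred}
\int p_B\dd\lambda_L\le C(m+1)^{q/2}.
\end{equation}
\end{result}

The fourth tool is the estimate behind the histogram results.

\begin{result}[\citealp{singh2018,jacobs2023}]\label{res:multi}
For points $y_1,\dots,y_n$ in a cube of side $R$ and $\omega\sim\mathrm{Dirichlet}(1,\dots,1)$,
\[
\E W_v^v\Big(\sum_i\omega_i\delta_{y_i},\frac1n\sum_i\delta_{y_i}\Big)\le CR^v\ell\,n^{-v/\max(d,2v)}.
\]
The same bound, with $R=1$, holds for $\sup_{P_0\in\mathcal P_d}\E W_v^v(\hat P_n,P_0)$.
\end{result}

Indeed, on the unit cube the multiresolution inequality bounds $W_v^v$ by a multiple of $2^{-Kv}+\sum_{j\le K}2^{-jv}\Delta_j$, where $\Delta_j$ sums the absolute differences in mass over the dyadic cubes of side $2^{-j}$. In both cases $\E\Delta_j\le(2^{jd}/n)^{1/2}$, and one takes $2^K$ of order $n^{1/\max(d,2v)}$.

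\subsection{Discussion of main results}

\subsubsection{Minimax theory}

By Theorems \ref{thm:incons} and \ref{thm:sph}, the conjugate model is consistent on all of $\mathcal P_d$ if and only if $d=1$. The table lists worst case rates over $\mathcal P_d$ for $d\ge2$, ignoring logarithms. No procedure improves on the first row \citep{singh2018}.

\begin{center}
\begin{tabular}{ll}
\hline
Model & Rate under $W_v$\\
\hline
Histogram \citep{jacobs2023} & $n^{-1/\max(d,2v)}$\\
Spherical, log-normal scales & $n^{-1/\max(d,2v)}$\\
Spherical, normal-inverse-gamma & $n^{-1/\max(d+2,2v)}$\\
Separate scales, any law $\rho$ & no polynomial rate\\
Normal-inverse-Wishart & inconsistent\\
\hline
\end{tabular}
\end{center}

Unlike the histogram prior, the prior in the second row depends on neither $n$ nor $v$. The third row also applies for $d=1$. There it gives the rate $n^{-1/3}$ under $W_1$, whereas the minimax rate is $n^{-1/2}$.

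Samples from a singular $P_0$ may form a null set for the prior predictive law. One might therefore suspect that the failure depends on the version of the posterior. Theorem \ref{thm:bounded} involves only bounded densities and holds for every version.

\subsubsection{Memory efficiency}

A mixture promises a compact summary of the data, with the number of components chosen automatically. Theorem \ref{thm:limit} shows that on a flat the summary is too compact. A bounded number of components carries all but a vanishing fraction of the mass, whatever the smoothness of the density along the flat. The exponent in Equation \ref{eq:J} explains this. A component of small weight $\pi_j$ takes order $\pi_j$ away from the others, but contributes only order $\pi_j^\beta$ to $u_g$.

\subsubsection{Prior constraints}

The functional $J$ does not involve $a,\mu_0,\kappa,\nu$ or $\Psi$, so no fixed choice of hyperparameters changes the set $\mathcal M$. Theorem \ref{thm:bounded} describes a dilemma for other priors. If thin components are affordable, then at suitable sample sizes the posterior can afford only a few of them for each thin piece of the data, and it must stretch these in the other directions. If thin components are too expensive for this to happen, then the posterior cannot resolve even the boundary of the cube at a polynomial rate.

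\section{Applications to common data types}\label{sec:appl}

\subsection{Redundant coordinates}

Let $X$ be uniform on $[0,1]$. The univariate conjugate model learns its law, by Theorem \ref{thm:sph}. If the data are recorded as $(X,X)$ or as $(X,0)$, then by Theorem \ref{thm:limit} the posterior for the law of the first coordinate converges to $N(1/2,1/12)$. This limit places about $8.3\%$ of its mass outside $[0,1]$. Theorem \ref{thm:limit} also applies, with $q=1$, to proportions that sum to one and have a bounded density on the simplex.

\subsection{Discrete, censored and zero-inflated coordinates}

Suppose one coordinate takes some value with positive probability and, given that value, the other coordinates have a density. Then Theorem \ref{thm:incons} applies to the corresponding hyperplane, however small the probability is.

\subsection{Cantor measures}

In the plane the critical dimension is $2/3$. By Theorem \ref{thm:dim}, the conjugate model learns the middle-thirds Cantor measure on a segment, whose dimension is $\log2/\log3\approx0.63$. It does not learn the middle-fifths Cantor measure, whose dimension is $\log2/\log(5/2)\approx0.76$.

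\section{Conclusion}\label{sec:conclusion}

Judged without assumptions on the truth, the conjugate Dirichlet process Gaussian mixture behaves very differently from the conjugate histogram. In every dimension $d\ge2$ it is inconsistent on ordinary kinds of data, and on a flat its limit solves an explicit variational problem. The cause is the freedom of each component to become thin in one direction while staying wide in another. Removing that freedom restores consistency, and log-normal scales then give the minimax rate up to logarithms.

Some questions remain. Our proofs of Theorems \ref{thm:incons} and \ref{thm:bounded} give very small values of $\epsilon$, and only Theorem \ref{thm:limit} identifies the size of the error. We have not treated hyperpriors on $\Psi$, or curved supports of dimension above $2/(d+1)$. It would also be useful to find a prior with unboundedly elongated components that keeps the guarantee of Theorem \ref{thm:sph}.

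\appendix
\begin{center}{\bf\Large Appendix}\end{center}

\section{Proof of Result \ref{res:block}}\label{app:block}

\begin{proof}
By Stirling's formula, up to errors $O(\log(m+1))$,
\[
\log\Gamma_d\Big(\frac{\nu+m}2\Big)=\frac{dm}2\log\frac m{2e},\qquad\log(m-1)!=m\log\frac me.
\]
Also $\Psi\preceq\Psi_B\preceq CmI$. Substituting in Equation \ref{eq:M} gives the first two claims.

The integral $\int\phi_\theta\dd\lambda_L$ is a value of the marginal density of $N_\theta$ in the $q$ directions normal to $L$. It is therefore at most $\|\Sigma^{-1}\|^{q/2}$. Under $H_B$, $\Sigma^{-1}$ is Wishart with $\nu+m$ degrees of freedom and scale $\Psi_B^{-1}\preceq\Psi^{-1}$. So $\|\Sigma^{-1}\|$ is stochastically dominated by $\|\Psi^{-1}\|\chi^2_{d(\nu+m)}$, and Equation \ref{eq:pred} follows.
\end{proof}

\section{Proofs of Theorems \ref{thm:incons}, \ref{thm:limit} and \ref{thm:dim}}

We will use the following observation twice. If $\Sigma_{jj}\ge t^2$ for some $j$, then $\Out(N_\theta)\ge c(t)>0$, whatever the mean. This holds because the $j$th coordinate falls outside $[-1,2]$ with probability at least $\mathbb P(|N(0,1)|>3/(2t))$.

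\subsection{Theorem \ref{thm:incons}}

\begin{proof}
\textit{Step 1: many points of the flat lie in large blocks.} By the Lebesgue decomposition there is a Borel set $E\subset L$ such that $\eta:=P_0(E)>0$ and $Q:=P_0(\cdot\mid E)\le C\lambda_L$. Let $A:=\{i\le n:Y_i\in E\}$. Condition on $A$ and on $(Y_i)_{i\notin A}$, and write $\E'$ for the conditional expectation. The points $(Y_i)_{i\in A}$ are then i.i.d from $Q$.

Fix $\delta\in(0,1)$. Call a partition of $[n]$ \textit{scattered} if at least half of $A$ lies in blocks of size less than $\delta n$. For a fixed partition $\mathcal B$, write each $M(B)$ as $M(B\setminus A)$ times a product of predictive densities, by adding the points of $B\cap A$ one at a time. Integrate these points out in reverse order, using Equation \ref{eq:pred}. This gives
\[
\E'\prod_{B\in\mathcal B}M(B)\le\prod_{B\in\mathcal B}M(B\setminus A)\,(C|B|^{q/2})^{|B\cap A|}.
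\]
If $\mathcal B$ is scattered, the right side is at most $(Cn^{q/2}\delta^{q/4})^{|A|}\prod_BM(B\setminus A)$.

Inserting a new index in all possible ways into a partition of $j$ indices multiplies the total of the coefficients $\prod_Ba(|B|-1)!$ by $a+j$. Hence
\[
\sum_{\mathcal B}\prod_{B\in\mathcal B}a(|B|-1)!\,M(B\setminus A)\le(a+n)^{|A|}Z(A^c),
\]
and so
\begin{equation}\label{eq:scat}
\E'\sum_{\mathcal B\text{ scattered}}\ \prod_{B\in\mathcal B}w(B)\le(Cn^\beta\delta^{q/4})^{|A|}Z(A^c).
\end{equation}

On the other hand $S_A$ has rank at most $k$, so $\det\Psi_A\le C|A|^k$. By Equation \ref{eq:w},
\[
Z([n])\ge w(A)Z(A^c)\ge(c|A|^\beta)^{|A|}Z(A^c).
\]
On the event $|A|\ge\eta n/2$ we obtain $\E'\Pi_n(\text{scattered})\le(C\delta^{q/4})^{|A|}$, where $C$ does not depend on $\delta$. For small $\delta$ this is at most $e^{-n}$. By the strong law, Markov's inequality and the Borel--Cantelli lemma, almost surely $\Pi_n(\text{scattered})\le e^{-n/2}$ for all large $n$.

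\textit{Step 2: a large block has a wide component.} At most $1/\delta$ blocks have size at least $\delta n$. A partition that is not scattered therefore has a block $B$ with $m=|B|\ge\delta n$ and $|B\cap A|\ge\delta|A|/2$.

Since $Q$ has no atoms, there is $t>0$ such that every ball of radius $t$ has $Q$-mass below $\delta/8$. By the Glivenko--Cantelli theorem for balls, eventually each such ball contains fewer than $\delta|A|/4$ of the points indexed by $A$. So at least $\delta|A|/4$ points of $B$ are at distance $t$ or more from $\bar Y_B$. Thus $\tr\Psi_B\ge cn$, and $(\Psi_B)_{jj}\ge cn$ for some $j$.

Under $H_B$, $\Sigma_{jj}$ is distributed as $(\Psi_B)_{jj}/\chi^2_{\nu+m-d+1}$. By Equation \ref{eq:G}, the weight of this component in $G$ is $\mathrm{Beta}(m,n+a-m)$. Both exceed a positive constant except with probability $e^{-cn}$. The observation above then gives $\Out(P)>\epsilon$ for a constant $\epsilon>0$. The last assertion follows from Equation \ref{eq:out}.
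\end{proof}

\subsection{Theorem \ref{thm:limit}}

\begin{proof}
Let $f$ be the density of $P_0$ on $L$. Every slab of width $t$ in $L$ has $P_0$-mass at most $Ct$. If a measure below $P_0$ has mass $z$, then at least half of that mass lies outside any slab of width $cz$. After normalization, its covariance along $L$ is therefore at least $c_0z^2I$. By the Glivenko--Cantelli theorem for slabs, $c_0$ can be chosen so that also, almost surely, for each $\delta>0$ and all large $n$,
\begin{equation}\label{eq:cov}
S_B\succeq c_0(|B|/n)^2I\text{ along }L\qquad\text{whenever }|B|\ge\delta n.
\end{equation}

Let $\mathcal G$ be the set of infinite lists with $\pi_1\ge\pi_2\ge\dots\ge0$ and $\sum_j\pi_j\le1$, with means in $L\cap[0,1]^d$, and with $j$th covariance between $c_0\pi_j^2I$ and $dI$. Terms of zero weight are omitted from $u_g$ and $Q_g$. Finite lists are sorted and padded with such terms. The set $\mathcal G$ is compact in the product topology. Since $\sum_{j>K}\pi_j^\beta\le K^{1-\beta}$, the map $g\mapsto u_g$ is continuous into $L^1(\lambda_L)$. As $f$ is bounded,
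\[
J_\eta(g):=\int\log(u_g+\eta)\dd P_0
\]
is continuous on $\mathcal G$ for $\eta>0$. It decreases to $J$ as $\eta\downarrow0$. Hence $J$ is upper semicontinuous and has a finite maximum $J^*$ on $\mathcal G$.

\textit{Step 1: the maximizers.} Take any finite list $g$ with positive weights and $\sum_j\pi_j\le1$. Put $r_j:=\pi_j^\beta\varphi_{\vartheta_j}/u_g$ and $\pi_j':=\int r_j\dd P_0$. Let $\vartheta_j'$ be the mean and covariance of $r_jP_0/\pi_j'$. The new list $g'$ belongs to $\mathcal G$. Jensen's inequality gives
\begin{align*}
J(g')-J(g)&\ge\sum_j\int r_j\log\frac{(\pi_j')^\beta\varphi_{\vartheta_j'}}{\pi_j^\beta\varphi_{\vartheta_j}}\dd P_0\\
&=\beta\sum_j\pi_j'\log\frac{\pi_j'}{\pi_j}+\sum_j\pi_j'\KL(\varphi_{\vartheta_j'}\|\varphi_{\vartheta_j}).
\end{align*}
The last expression is positive unless $g'=g$. So $J(g)\le J^*$, and equality forces $g=g'\in\mathcal G$. By monotone convergence, $J\le J^*$ also for all countable lists with $\sum_j\pi_j\le1$.

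Let $g\in\mathcal G$ attain $J^*$. Its weights sum to one, since otherwise they could all be scaled up. Multiplying $\pi_j$ by $t$ and renormalizing changes $J$ by
\[
\int\log\{1+(t^\beta-1)r_j\}\dd P_0-\beta\log\{1+(t-1)\pi_j\}.
\]
The derivative at $t=1$ must vanish, so $\int r_j\dd P_0=\pi_j$. By Jensen's inequality, $J^*\le\log(\|f\|_\infty\pi_1^{\beta-1})$. Hence $\pi_1\ge c$, and $u_g\ge\pi_1^\beta\varphi_{\vartheta_1}\ge c$ on $L\cap[0,1]^d$. It follows that
\[
\pi_j=\int r_j\dd P_0\le C\pi_j^\beta.
\]
As $\beta>1$, every positive weight exceeds a constant. This proves (i).

\textit{Step 2: weights of large blocks.} Let $m=|B|\ge\delta n$, and use orthonormal coordinates tangent and normal to $L$. The tangential block of $\Psi_B$ is $mS_B+O(1)$, and the mixed blocks are $O(1)$. The normal component of $\bar Y_B-\mu_0$ is the same for all $B$. So the normal block of $\Psi_B$ is $\Psi_\perp+o(1)$ for a fixed positive definite matrix $\Psi_\perp$. By Equation \ref{eq:cov},
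\[
\det\Psi_B=m^k\det(S_B|_L)\det\Psi_\perp\,(1+o(1)).
\]
Let $\hat\pi_B:=m/n$ and $\hat\vartheta_B:=(\bar Y_B,S_B|_L)$. Then $\prod_{i\in B}\varphi_{\hat\vartheta_B}(Y_i)=\det(2\pi eS_B|_L)^{-m/2}$. With $\Lambda:=n^\beta e^{-1}\det(2\pi e\Psi_\perp)^{-1/2}$, Equation \ref{eq:w} becomes
\begin{equation}\label{eq:large}
w(B)=e^{o(n)}\prod_{i\in B}\Lambda\hat\pi_B^\beta\varphi_{\hat\vartheta_B}(Y_i),
\end{equation}
uniformly over $|B|\ge\delta n$.

\textit{Step 3: a lower bound on $Z([n])$.} Let $g$ be a maximizer with $K$ components. Expand $\prod_iu_g(Y_i)$ as a sum over labelings of $[n]$ by $[K]$. The normalized terms are the law of independent labels with probabilities $r_j(Y_i)$. Since $\int r_j\dd P_0=\pi_j$, the labelings that use each label $j$ at least $n\pi_j/2$ times eventually contribute half of the sum or more.

For such a labeling, replacing $(\pi_j,\vartheta_j)_j$ by the empirical proportions and moments can only increase its term, because these are maximum likelihood estimates. Each partition arises from at most $K!$ labelings. Equation \ref{eq:large} and the strong law give
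\begin{equation}\label{eq:Zlow}
Z([n])\ge\Lambda^ne^{nJ^*-o(n)}.
\end{equation}

\textit{Step 4: an upper bound away from the maximizers.} For $A\subseteq[n]$, let $R(A)$ be the part of $Z(A)$ that comes from partitions whose blocks all have size less than $\delta n$. Integrating as in the proof of Theorem \ref{thm:incons} gives $\E R(A)\le(a)_{|A|}\{C(\delta n)^{q/2}\}^{|A|}$. By Markov's inequality and the Borel--Cantelli lemma, eventually $R(A)\le n^3\binom n{|A|}\E R(A)$ for all $A$. Since $\binom nm(a)_m\le Cn^{a+m}$, we get
\begin{equation}\label{eq:small}
R(A)\le e^{o(n)}(\Lambda C_1\delta^{q/2})^{|A|}\qquad\text{for all }A,
\end{equation}
where $C_1$ does not depend on $\delta$.

Let $\mathcal O\subset\mathcal G$ be an open set containing the maximizers, and let $\mathcal F$ be its complement. The open sets $\{J_\eta<J^*\}$ increase as $\eta\downarrow0$ and cover $\mathcal F$. So there are $\eta,\xi>0$ with $J_\eta\le J^*-2\xi$ on $\mathcal F$. Choose $\delta$ with $C_1\delta^{q/2}\le\eta$.

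For a partition $\mathcal B$, let $g(\mathcal B)\in\mathcal G$ list $(\hat\pi_B,\hat\vartheta_B)$ over its blocks of size at least $\delta n$. The lists in $\mathcal F$ whose positive weights are all at least $\delta$ form a compact set. It has a finite subset $\mathcal N$ with the following property. Each of its lists is matched by one in $\mathcal N$ of the same length, for which the functions $\log(\pi_j^\beta\varphi_{\vartheta_j})$ differ by at most $\xi$ on $L\cap[0,1]^d$.

Label the points in large blocks by their block, and give one extra label to all other points. Equations \ref{eq:large} and \ref{eq:small}, summed over labelings, yield
\[
\sum_{\mathcal B:\,g(\mathcal B)\in\mathcal F}\ \prod_{B\in\mathcal B}w(B)\le\Lambda^ne^{n\xi+o(n)}\sum_{g\in\mathcal N}\prod_{i=1}^n\{u_g(Y_i)+\eta\}\le\Lambda^ne^{n(J^*-\xi)+o(n)}.
\]
Comparing with Equation \ref{eq:Zlow} shows that $\Pi_n(g(\mathcal B)\in\mathcal O)\to1$ almost surely.

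The map $g\mapsto Q_g$ is $\BL$-continuous at every list whose weights sum to one. We can therefore choose $\mathcal O$ so that $\BL(Q_g,\mathcal M)<\epsilon/3$ on it. This also gives $\sum_j\pi_j>1-\epsilon/3$ on $\mathcal O$. By Results \ref{res:dp} and \ref{res:niw}, given $\mathcal B$, the weight, mean and covariance of each large block differ from $(\hat\pi_B,\bar Y_B,S_B)$ by $o(1)$ in probability, uniformly in $\mathcal B$. So $\BL(P,Q_{g(\mathcal B)})\le\epsilon/3+o(1)$ in probability when $g(\mathcal B)\in\mathcal O$. This proves (ii).

\textit{Step 5: the segment.} Rescaling $L$ changes $J$ by a constant, so we may take the segment to be $[0,1]$. At a maximizer, $f_j:=r_j/\pi_j$ is a density on $[0,1]$ with moments $\vartheta_j$, by Step 1. We have $\log u_g=(\beta-1)\log\pi_j+\log(\varphi_{\vartheta_j}/f_j)$ for each $j$. Integrating against $r_j$ and summing gives
\[
-J(g)=(\beta-1)\sum_j\pi_j\log\frac1{\pi_j}+\sum_j\pi_j\KL(f_j\|\varphi_{\vartheta_j}).
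\]
The moment-matched single Gaussian has $-J=D_0:=\frac12\log(\pi e/6)<0.18$.

Suppose a maximizer has $z:=1-\pi_1>0$. As $\beta-1\ge1/2$, the entropy of its weights is below $0.36$. This entropy is at least $\log(1/\pi_1)$, so $z<1/2$. It is also at least the binary entropy of $z$, so $z<1/4$. The density $f_1$ is at most $1/\pi_1$, so its variance is at least $\pi_1^2/12$. Its differential entropy is at most $0$. Hence $\KL(f_1\|\varphi_{\vartheta_1})\ge D_0+\log\pi_1$. Using $\pi_1\log\pi_1\ge-z$, we find
\[
-J(g)\ge\tfrac12z\log\tfrac1z-\tfrac12\pi_1\log\pi_1+\pi_1(D_0+\log\pi_1)\ge D_0+z\big(\log2-D_0-\tfrac12\big)>D_0.
\]
This contradiction proves (iii).
\end{proof}

\subsection{Theorem \ref{thm:dim}}

\begin{proof}[Proof of (i)]
There is $\alpha<2/(d+1)\le2/3$ such that, for small $t$, the support can be divided into $N(t)\le t^{-\alpha}$ cells of diameter at most $t$. A block $B'$ of size $m'$ inside one cell satisfies
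\begin{equation}\label{eq:cell}
\Psi_{B'}\preceq(C+m't^2)I,\qquad m'\log(C+m't^2)\le m'\log(m't^2)+Ct^{-2}.
\end{equation}
Fix $\epsilon>0$. Call a block of size $m$ \textit{tiny} if $m<\ell^2$. Call it \textit{wide} if $m\ge\ell^2$ and $\|\Psi_B\|\ge\epsilon^2m$.

\textit{Tiny blocks.} Let $|S|\ge\epsilon n$. By Result \ref{res:block}, the partitions of $S$ into tiny blocks have total weight at most $(a)_{|S|}(C\ell^d)^{|S|}\le(Cn\ell^d)^{|S|}$. Now partition $S$ by the cells with $t=n^{-1/4}$, of which there are at most $n^{1/6}$. Equations \ref{eq:w} and \ref{eq:cell} give
\[
\log Z(S)\ge|S|\Big\{\log\frac{|S|}{N(t)}+d\log\frac1t-C\Big\}-o(n)\ge\frac54|S|\log n.
\]
The posterior probability that $S$ is the union of the tiny blocks is thus at most $(C\ell^dn^{-1/4})^{|S|}$. Summing over at most $2^n$ sets shows that, with posterior probability tending to one, tiny blocks hold fewer than $\epsilon n$ points.

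\textit{Wide blocks.} Since $\alpha(d+1)/2<1$, we can fix $t$ so that $N=N(t)$ satisfies
\[
\log(\epsilon/t)-\tfrac{d+1}2\log N\ge2.
\]
Split a wide block $B$ into its intersections $B'$ with the cells. By Result \ref{res:niw}, $\Psi_{B'}\preceq\Psi_B$, so each ordered eigenvalue can only decrease. Comparing the largest ones gives $\det\Psi_{B'}/\det\Psi_B\le(C+m't^2)/(\epsilon^2m)$. By Equations \ref{eq:w} and \ref{eq:cell},
\[
\log\frac{\prod_{B'}w(B')}{w(B)}\ge\sum_{B'}m'\Big\{\frac{d+1}2\log\frac{m'}m+\log\frac\epsilon t\Big\}-O(\ell)\ge2m-O(\ell)\ge m.
\]
If wide blocks hold at least $\epsilon n$ points, then splitting all of them multiplies the weight of the partition by at least $e^{\epsilon n}$. The split can be undone by naming at most $N$ indices for each of at most $n/\ell^2$ blocks. So each resulting partition has at most $(n+1)^{Nn/\ell^2}=e^{o(n)}$ preimages, and the event has posterior probability at most $e^{-\epsilon n+o(n)}$.

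\textit{The other blocks.} If $B$ is neither tiny nor wide, then $\tr S_B\le d\epsilon^2$. Under $H_B$ we have $\E\Sigma\preceq2\epsilon^2I$ and $\E|\mu-\bar Y_B|^2=O(1/m)$. By Equation \ref{eq:G}, the posterior mean of $\BL(P,\sum_i\omega_i\delta_{Y_i})$ is therefore at most $C\epsilon+o(1)$, with $C$ independent of $\epsilon$. Result \ref{res:multi} and the almost sure weak convergence of $\hat P_n$ finish the proof.
\end{proof}

\begin{proof}[Proof of (ii)]
Here $q=d-1$. Cut the line into intervals of mass about $\ell/n$ and apply Chernoff's bound. Almost surely, for large $n$, every interval $I$ then contains at most $C(nP_0(I)+\ell)$ observations. Consequently every block of size $m\ge\ell^2$ satisfies
\begin{equation}\label{eq:reg}
s_B:=(\|\Psi_B\|/m)^{1/2}\ge c(m/n)^{1/\alpha}.
\end{equation}
For such a block, Result \ref{res:niw}, the bound $\det\Psi_B\ge cms_B^2$ and Bernoulli's inequality give
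\[
p_B(y)\le\frac{Cm^{d/2}}{(\det\Psi_B)^{1/2}}\Big(1+\frac{|y-\mu_B|^2}{2ms_B^2}\Big)^{-m/2}\le\frac{Cm^{q/2}}{s_B}\Big(1+\frac{|y-\mu_B|^2}{4s_B^2}\Big)^{-1}.
\]
Summing over dyadic annuli shows that the last factor has $P_0$-integral at most $Cs_B^\alpha$. With $\gamma:=(d+1)/2-1/\alpha>0$, Equation \ref{eq:reg} yields
\[
\int p_B\dd P_0\le Cm^{q/2}s_B^{\alpha-1}\le Cn^{q/2}(m/n)^\gamma.
\]
For $m<\ell^2$ we simply have $p_B\le C\ell^d=o(n^{q/2})$.

Now repeat Step 1 of the proof of Theorem \ref{thm:incons} with $A=[n]$. Multiply each predictive density $p_B$ with $|B|\ge\ell^2$ by the indicator of Equation \ref{eq:reg}. This indicator depends only on the points already in $B$, and almost surely all the indicators equal one for large $n$. We obtain Equation \ref{eq:scat} with $\delta^{\gamma/2}$ in place of $\delta^{q/4}$. The rest of that proof uses only that $P_0$ is carried by a flat and has no atoms.
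\end{proof}

\section{Proof of Theorem \ref{thm:bounded}}

We need an elementary bound. A unimodal density $\varphi$ on $\R$ satisfies $\sum_{l\in\mathbb Z}\varphi(y+ls)\le1/s+\max\varphi$. Hence, for an interval $I$ of length $\tau$,
\begin{equation}\label{eq:periodic}
N(\mu,\sigma^2)(I+s\mathbb Z)\le\tau(1/s+1/\sigma).
\end{equation}

\begin{proof}[Proof of (i)]
Let $\eta\in(0,1)$ and $R=2^p$ be constants to be chosen, where $p$ is a positive integer. For a large integer $j$ put $\tau:=2^{-j}$, $s:=R\tau$ and $N:=1/s$. Define the slabs
\[
T_l:=\{y\in[0,1]^d:0\le y_d-(l-1)s\le\tau\},\qquad l\in[N],
\]
and let $T$ be their union. Let $P_0$ have density $f:=\eta+(1-\eta)R\,\mathbb I_T$ on the cube, so that $\eta\le f\le R$. Call $\theta$ \textit{thin} if $\Sigma_{dd}\le s^2$, and let $h_s$ be the $H$-mass of the thin parameters.

\textit{Step 1: the cost of a thin component.} We claim that there is $c_1>0$, independent of $R$ and $\eta$, with the following property. For each $R$ there are $c_2>0$ and infinitely many $j$ for which one can find $\xi\ge j$ and disjoint sets $\Theta_0,\dots,\Theta_N$ such that:
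\begin{enumerate}
\item[(a)] $H(\Theta_0)\ge c_1$, and $\phi_\theta\ge c_1$ on the cube for $\theta\in\Theta_0$;
\item[(b)] for $l\in[N]$, $H(\Theta_l)\ge e^{-\xi}$, and $\phi_\theta\ge c_1/\tau$ on $T_l$ for $\theta\in\Theta_l$;
\item[(c)] $\log(1/h_s)+j\ge c_2\xi$.
\end{enumerate}
For $\Theta_0$, take a fixed compact set of nonsingular parameters with positive mass.

Under Assumption \ref{as:niw}, let $\Theta_l$ be defined by $\mu\in T_l$ and $\|\Sigma^{-1}-\diag(1,\dots,1,\tau^{-2})\|\le1/2$. The Wishart and Gaussian densities give (b) with $\xi=C\tau^{-2}$. Since $\Sigma_{dd}$ is inverse gamma, $h_s\le e^{-c/s^2}$, which gives (c).

Under Assumption \ref{as:sep}, let $\Theta_l$ be defined by $\mu\in T_l$, $\sigma_d\in(\tau/2,\tau]$, and the requirement that $(\sigma_1,\dots,\sigma_{d-1},\Gamma)$ lie in a fixed compact set of nonsingular values with positive mass. Put $e_j:=-\log\rho(2^{-j-1},2^{-j}]$. Then (b) holds with $\xi=e_j+j$ for large $j$. If $e_j\le j$ infinitely often, (c) follows at once.

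Otherwise $e_j>j$ for large $j$. Put $e_i^*:=\min_{j\ge i}e_j$, which is finite because $\rho$ is resolving. For large $i$,
\begin{equation}\label{eq:tail}
\rho(0,2^{-i}]\le e^{-e_i^*/2}\sum_{j\ge i}e^{-j/2}\le e^{-e_i^*/2}.
\end{equation}
As $\rho$ is resolving, $e_i^*\le C2^{ri}$ infinitely often. Hence $e_i^*\le2^{(r+1)p}e_{i-p}^*$ infinitely often, since otherwise $e_i^*$ would grow at least like $2^{(r+1)i}$. For such an $i$, choose $j\ge i$ with $e_j=e_i^*$. Monotonicity of $e^*$ and Equation \ref{eq:tail} give $e_j\le Ce_{j-p}^*\le2C\log(1/h_s)$. This proves (c).

From now on $j\to\infty$ along these values, and $n:=N\lceil\xi\rceil$.

\textit{Step 2: the denominator.} Represent $G$ as a normalized gamma process. A gamma variable with shape $z\le a$ lies in $[1/N,2/N]$ with probability at least $czN^{-z}$. Consider the event that the process gives mass in $[1/N,2/N]$ to each $\Theta_l$ with $l\ge1$, mass in $[1,2]$ to $\Theta_0$, and mass at most $1$ to the rest. Its probability is at least $c(ce^{-\xi})^NN^{-a}\ge e^{-2n}$. On this event (a) and (b) give $p_G\ge c_1f/5$. Writing $\Pi$ for the prior, we have
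\begin{equation}\label{eq:evidence}
\int\prod_{i=1}^n\frac{p_G}f(Y_i)\dd\Pi(G)\ge e^{-C_0n},
\end{equation}
where $C_0>0$ does not depend on $R$ or $\eta$. Now fix $\eta$ with $(16\eta)^{1/2}\le e^{-C_0-1}$, and then fix $R\ge2/\eta$.

\textit{Step 3: there are few thin components.} Let $K:=\lceil4(C_0+1)/c_2\rceil N$. Let $\mathcal S$ be the set of $G$ that have $K$ thin atoms outside of which the thin parameters have mass at most $\eta$. The normalized restriction of $G$ to the thin parameters is a Dirichlet process with concentration $ah_s$. Minus the logarithm of its stick-breaking remainder after $K$ steps is gamma with shape $K$ and rate $ah_s$. Since $\log K\ge j\log2-\log R$, (c) gives
\[
\Pi(\mathcal S^c)\le\frac{\{ah_s\log(1/\eta)\}^K}{K!}\le e^{-K\{\log(1/h_s)+j\}/2}\le e^{-(C_0+1)n}.
\]

\textit{Step 4: so few components cannot all be short.} Let $t>0$ be a small constant with $1/t$ an integer, and let
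\[
\mathcal A:=\{G:G(\Sigma_{11}>t^2)\le\eta\}.
\]
Cut the cube into $N/t$ cells by a grid with spacing $t$ in $y_1$ and $s$ in $y_d$. Each cell has $P_0$-mass $ts$. A thin Gaussian with $\Sigma_{11}\le t^2$ puts all but $\eta$ of its mass on a set that meets at most $C(\eta)$ cells. As $Ks$ is constant, we can fix $t$ so that $KC(\eta)ts\le\eta$.

For $G\in\mathcal A\cap\mathcal S$, let $U_G$ be the union of $\R^d\setminus T$ and the cells associated with those of the $K$ atoms that have $\Sigma_{11}\le t^2$. Then $P_0(U_G)\le2\eta$. Moreover $P_G(U_G^c)\le4\eta$, because each of the following contributes at most $\eta$:
\begin{itemize}
\item the components that are not thin, by Equation \ref{eq:periodic} and $2/R\le\eta$;
\item the thin components other than the $K$ atoms;
\item the components with $\Sigma_{11}>t^2$;
\item the remaining atoms, by the choice of their cells.
\end{itemize}

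There are at most $2^{N/t}=e^{o(n)}$ possible sets $U_G$. Consider the test that rejects $P_0$ if one of them contains at least half of the data. Under $P_0$ it rejects with probability at most $e^{o(n)}(8\eta)^{n/2}\to0$. Under $P_G$ with $G\in\mathcal A\cap\mathcal S$, it accepts with probability at most $(16\eta)^{n/2}$. By Equation \ref{eq:evidence} and Fubini's theorem,
\[
\E_{P_0}\Pi_n(\mathcal A)\le o(1)+e^{C_0n}\{\Pi(\mathcal S^c)+(16\eta)^{n/2}\}\to0.
\]
For $G\notin\mathcal A$ we have $\Out(P_G)\ge\eta c(t)$, and Equation \ref{eq:out} completes the proof.
\end{proof}

\begin{proof}[Proof of (ii)]
Let $t:=n^{-\gamma/5}$. As $\rho$ is not resolving, $\rho(0,t]\le e^{-n^2}$ for large $n$. By Markov's inequality, the event $G(\Sigma_{11}\le t^2)>e^{-n}$ has prior probability at most $e^{n-n^2}$. With $\Theta_0$ as above, the event $G(\Theta_0)\ge1/2$ has positive prior probability, so the marginal likelihood is at least $e^{-Cn}$. The first event therefore has expected posterior probability tending to zero.

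Outside that event, take an odd multiple $z$ of $\pi$ in $[t^{-2},2t^{-2}]$. The $1$-Lipschitz function $\sin(zy_1)/z$ has $P_0$-integral $2/z^2$. Its $P$-integral is at most $(e^{-n}+e^{-t^2z^2/2})/z$. So $W_1(P,P_0)\ge z^{-2}\ge t^4/4>n^{-\gamma}$ for large $n$.
\end{proof}

\section{Proof of Theorem \ref{thm:sph}}

Assumption \ref{as:sph} holds throughout this section. The lemmas are uniform over data sets in $[0,1]^d$. We write $\theta_i=(\mu_i,\sigma_i)$ for the latent parameters and $\E_n$ for posterior expectation.

Let $\gamma_h$ be the density of $N(0,h^2I)$, and put $D_h:=\min(h,1)^{-d-r}$. Let $Z_K(S)$ be the part of $Z(S)$ that comes from partitions with at most $K$ blocks. A partition of $[n]$ has at most $(n+1)^K$ subfamilies of at most $K$ blocks, so
\begin{equation}\label{eq:count}
\sum_{S\subseteq[n]}Z_K(S)Z(S^c)\le(n+1)^KZ([n]).
\end{equation}

A directional derivative of $\gamma_h$ of order $j$ is bounded by $h^{-d-j}\sqrt{j!}$ in supremum norm and by $h^{-j}\sqrt{j!}$ in $L^1$. Take $j=\lceil\ell\rceil$ and $\varsigma_n:=d^{j/2}/\sqrt{j!}$, which decays faster than any power of $n$. Taylor's theorem gives the following fact.
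\begin{itemize}
\item[(T)] On any cube of side at most $h$, each function $h^d\gamma_h(y-\cdot)$, and each function $\gamma_h*f$ with $|f|\le1$, is within $\varsigma_n$ of a polynomial of degree less than $\lceil\ell\rceil$.
\end{itemize}

The first lemma says that, on any subset of the data, a few blocks do almost as well as any mixture at scale $h$.

\begin{lemma}\label{lem:compare}
For $h\ge1/n$ there is $K\le\ell^CD_h$ such that, for every $S\subseteq[n]$ and every measure $F$ on $\R^d$ of mass at most one,
\[
(a)_{|S|}\prod_{i\in S}(F*\gamma_h)(Y_i)\le\exp(\ell^CD_h)Z_K(S).
\]
\end{lemma}

\begin{proof}
We may assume $h\le1/2$, by absorbing part of $\gamma_h$ into $F$. We may also assume that $F$ is carried by the cube, since projecting onto the cube increases every factor.

Divide the cube into $\lceil1/h\rceil^d$ equal subcubes. By Carath\'eodory's theorem, the restriction of $F$ to each can be replaced by $C\ell^d$ atoms with the same moments of degree less than $\lceil\ell\rceil$. By (T), this changes $F*\gamma_h$ by at most $2\varsigma_nh^{-d}$. An extra atom of mass $C\varsigma_n$ at the center of each subcube compensates for the change. So on the cube
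\[
F*\gamma_h\le\sum_{j=1}^Kz_j\gamma_h(\cdot-y_j),\qquad K\le C\ell^dh^{-d},\qquad\sum_jz_j\le1+\frac1n.
\]

Expand the product over $S$ as a sum over labelings, with classes $B_j$ of sizes $m_j$. The multinomial theorem gives $\prod_jz_j^{m_j}\le e\prod_jm_j!/|S|!$. Consider the parameters with $\mu\in[0,1]^d$, $|\mu-y_j|\le n^{-4}$ and $h\le\sigma\le h(1+1/n)$. They satisfy $\phi_\theta\ge e^{-C/n}\gamma_h(\cdot-y_j)$ on the cube, and their $H$-mass is at least $\exp(-C\ell^2h^{-r})$. For nonempty $B_j$ it follows that
\[
m_j!\prod_{i\in B_j}\gamma_h(Y_i-y_j)\le\exp(C\ell^2h^{-r})\,w(B_j).
\]
Each partition arises from at most $K^K$ labelings, and $(a)_{|S|}/|S|!\le Cn^a$. Combining these bounds proves the lemma.
\end{proof}

We now add the Gaussian noise gradually. Enlarge the model by independent standard Brownian motions $X_i$ in $\R^d$, with $Y_i=\mu_i+X_i(\sigma_i^2)$. Define
\[
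U_i(h):=\mu_i+X_i\big((\sigma_i^2-h^2)_+\big),\qquad P^{(h)}:=\frac1n\sum_{i=1}^nN\big(U_i(h),\min(h,\sigma_i)^2I\big).
\]
These measures pass from $\hat P_n$ at $h=0$ to $n^{-1}\sum_iN_{\theta_i}$ for large $h$. Under the posterior, given the $\theta_i$, the paths $X_i$ on $[0,\sigma_i^2]$ are independent Brownian bridges. The next lemma transfers exponential bounds from the model to the posterior, at a cost that depends only on the scale.

\begin{lemma}\label{lem:exp}
Let $h\ge1/n$ and $\zeta_i:=(\theta_i,U_i(2h),U_i(h))$. Suppose that $\E[e^{\chi(\zeta_1)}\mid\theta_1]\le1$ under the model. Then
\[
\E_n\exp\Big(\sum_{i:\sigma_i>h}\chi(\zeta_i)\Big)\le\exp(\ell^CD_h).
\]
\end{lemma}

\begin{proof}
If $\sigma_i>h$, the model density of $Y_i$ given $\zeta_i$ is $\gamma_h(\cdot-U_i(h))$. Moreover
\[
\E[e^{\chi(\zeta_i)}\gamma_h(y-U_i(h))\mid\theta_i=\theta]=(F_\theta*\gamma_h)(y)
\]
for a measure $F_\theta$ of mass at most one. Hence $Z([n])$ times the expectation in the lemma is obtained from the formula for $Z([n])$ by replacing $\phi_\theta$ with $F_\theta*\gamma_h$ when $\sigma>h$.

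Split each block integral into its parts $\sigma>h$ and $\sigma\le h$. Let $S$ be the union of the blocks that use the first part. By Equation \ref{eq:moment}, the total is at most
\[
\sum_SZ(S^c)\,(a)_{|S|}\,\E\prod_{i\in S}(F_G*\gamma_h)(Y_i),\qquad F_G:=\int_{\sigma>h}F_\theta\dd G(\theta),
\]
where the expectation is over $G\sim\DP(aH)$. Lemma \ref{lem:compare} and Equation \ref{eq:count} complete the proof.
\end{proof}

\begin{lemma}\label{lem:local}
With posterior probability tending to one, every $i\le n$ satisfies
\[
|Y_i-\mu_i|\le\ell\max(\sigma_i,1/n)\qquad\text{and}\qquad|\mu_i|+\sigma_i\le\ell^C.
\]
\end{lemma}

\begin{proof}
Given the other latent parameters, $\theta_i$ has law proportional to $\phi_\theta(Y_i)(aH+\sum_{j\ne i}\delta_{\theta_j})$. The normalizing constant is at least $c$. Where the first inequality fails, $\phi_\theta(Y_i)\le n^de^{-\ell^2/2}$. A union bound proves the first claim.

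Take a set $\Theta_0$ of positive mass on which $\phi_\theta\ge c_1$ throughout the cube. The supremum of $\phi_\theta$ over the cube tends to zero as $|\mu|+\sigma\to\infty$. Choose $T_0$ so that it is at most $c_1/2$ when $|\mu|+\sigma>T_0$, and call such parameters \textit{far}. The posterior probability that $S$ is the set of indices with far parameters is at most $(a)_{|S|}(c_1/2)^{|S|}Z(S^c)/Z([n])$. For nonempty $S$ we have $Z_1(S)\ge c(|S|-1)!\,c_1^{|S|}$. By Equation \ref{eq:count}, the probability of more than $\ell^2$ far indices is at most $n^C2^{-\ell^2}$.

Finally, condition on the partition and on which blocks are far. There is a set of far parameters with positive mass on which $\phi_\theta\ge c_3>0$ throughout the cube. For large $T$, $\phi_\theta\le c_3$ on the cube whenever $|\mu|+\sigma>T$. A far block therefore has $|\mu|+\sigma>T$ with conditional probability at most $CH(|\mu|+\sigma>T)\le CT^{-c}$. Take $T$ to be a large power of $\ell$, and sum over at most $\ell^2$ blocks.
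\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sph}(i)]
Put $h_0:=n^{-1/(d+r)}$. Let $h$ range over the $O(\ell)$ scales $h_0,2h_0,4h_0,\dots,h_{\max}$, where $h_{\max}$ is the first one above the bound $\ell^C$ of Lemma \ref{lem:local}.

If $\sigma_i>h$, then under the posterior and given $\theta_i$, the vector $U_i(h)-Y_i$ is Gaussian with mean $(h/\sigma_i)^2(\mu_i-Y_i)$ and covariance at most $h^2I$. If $\sigma_i\le h$, it equals $\mu_i-Y_i$. So, with posterior probability tending to one, the conclusions of Lemma \ref{lem:local} hold and
\begin{equation}\label{eq:good}
|U_i(h)-Y_i|\le2\ell h\qquad\text{for all }i\text{ and all these scales }h.
\end{equation}
We work on this event. Then $W_v(\hat P_n,P^{(h_0)})\le C\ell h_0$ and $P^{(h_{\max})}=n^{-1}\sum_iN_{\theta_i}$.

\textit{Step 1: one change of scale.} Fix a scale $h<h_{\max}$. Tile $\R^d$ by cubes of side $h$, and keep those within distance $4\ell h$ of $[0,1]^d$. There are at most $\ell^CD_h$ such cubes $Q$, and they contain all the $U_i(2h)$. Let $Q^+$ be the ball of radius $\ell^2h$ around the center $y_Q$ of $Q$.

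By (T), applied on $\ell^C$ cubes covering $Q^+$, the class $\{\gamma_h*f:|f|\le1\}$ has a subset $\mathcal U_Q$ of at most $\exp(\ell^C)$ elements that is $1/n$-dense in the supremum norm on $Q^+$. Choose one $u_Q\in\mathcal U_Q$ for each $Q$. If $\sigma_i>h$ and $U_i(2h)\in Q$, put
\[
\Delta_i:=u_Q(U_i(h))-\E[u_Q(U_i(h))\mid\theta_i,U_i(2h)],
\]
where the expectation is under the model. Otherwise put $\Delta_i:=0$.

By Hoeffding's lemma, Lemma \ref{lem:exp} applies to $\chi(\zeta_i)=z\Delta_i-z^2/2$ for every $z>0$. Therefore
\[
\Pi_n\Big(\sum_i\Delta_i\ge nz\Big)\le\exp(\ell^CD_h-nz^2/2).
\]
There are at most $\exp(\ell^CD_h)$ choices of $(u_Q)$. Except with posterior probability $1/n$, all of them satisfy $n^{-1}\sum_i\Delta_i\le\ell^C(D_h/n)^{1/2}$.

Let $P_Q^{(h)}$ and $P_Q^{(2h)}$ be the parts of $P^{(h)}$ and $P^{(2h)}$ that come from the indices with $\sigma_i>h$ and $U_i(2h)\in Q$. These two measures have equal mass, and indices with $\sigma_i\le h$ contribute identically at both scales. If $u_Q=\gamma_h*f$, then $\int f\dd(P_Q^{(h)}-P_Q^{(2h)})$ equals $n^{-1}\sum\Delta_i$, summed over the indices assigned to $Q$.

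For those indices $U_i(h)\in Q^+$, by Equation \ref{eq:good}. Under the model, their conditional probability of falling outside $Q^+$ is at most $1/n$. Approximating an arbitrary $\gamma_h*f$ by an element of $\mathcal U_Q$ thus gives
\[
\sum_Q\|P_Q^{(h)}-P_Q^{(2h)}\|_1\le\ell^C(D_h/n)^{1/2}+C/n.
\]

For measures $P',P''$ of equal mass, $W_v^v(P',P'')\le2^{v-1}\int|y-y_Q|^v\dd|P'-P''|(y)$ \citep[Theorem~6.15]{villani2009}. Apply this for each $Q$ and add the couplings. By Gaussian tails, the integrals outside the balls $Q^+$ contribute at most $h^v/n$ in total. Hence
\[
W_v^v(P^{(h)},P^{(2h)})\le\ell^Ch^v(D_h/n)^{1/2}\le\ell^C(n^{-1/2}+h_0^v).
\]
The triangle inequality over all scales gives
\[
W_v\Big(\hat P_n,\frac1n\sum_iN_{\theta_i}\Big)\le\ell^Cn^{-1/\max(d+r,2v)}.
\]

\textit{Step 2: the Dirichlet weights.} Apply Result \ref{res:multi} to the points $\mu_i+\sigma_ix$, which lie in a cube of side $\ell^C(1+|x|)$, and average over $x\sim N(0,I)$. By convexity of $W_v^v$,
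\[
\E_\omega W_v^v\Big(\sum_i\omega_iN_{\theta_i},\frac1n\sum_iN_{\theta_i}\Big)\le\ell^Cn^{-v/\max(d,2v)}.
\]
By Equation \ref{eq:G},
\[
W_v^v\Big(P,\sum_i\omega_iN_{\theta_i}\Big)\le CV\Big\{\ell^C+\int(|\mu|+\sigma)^v\dd\tilde G\Big\}.
\]
The last integral has a law that does not depend on $n$. It is almost surely finite, because subadditivity and the stick-breaking representation show that a small power of it is integrable. Since $\E V\le a/n$, the right side is at most $\ell^C/n$ with probability tending to one. Result \ref{res:multi} also controls $W_v(\hat P_n,P_0)$. Markov's inequality and the triangle inequality finish the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sph}(ii)]
Let $h:=1/\lceil n^{1/(d+2)}\rceil$, and let $P_{0,n}$ be uniform on $\{h,2h,\dots,1\}^d$. Then $nh^d$ is of order $h^{-2}$. With probability tending to one, no grid point is observed more than $2nh^d$ times. Assume that this holds.

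For a block of size $m$, conjugacy gives
\[
\int\sigma^{-2}\dd H_B\le\frac{\nu+md}{\psi+m\tr S_B}.
\]
If $m\le4nh^d$, this is at most $Ch^{-2}$. Otherwise at least half of the block lies at distance $h/2$ or more from $\bar Y_B$, so $\tr S_B\ge h^2/8$ and the same bound holds. By Equation \ref{eq:G}, $\E_n\int\sigma^{-2}\dd G\le Ch^{-2}$. For $\delta\in(0,1)$, Markov's inequality gives
\[
\Pi_n\big(G(\sigma\le\delta h)\ge1/2\big)\le C\delta^2.
\]
By Equation \ref{eq:periodic}, a Gaussian with $\sigma>\delta h$ puts at least half of its mass at distance $\delta h/8$ or more from the grid. Therefore $\Pi_n(W_1(P,P_{0,n})<\delta h/32)\le C\delta^2$. Taking $\delta=64\epsilon_n/h\to0$ proves the claim.
\end{proof}

\end{document}
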